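# A Square-Root Speed-Up from Particle Selection Alone in the Monte Carlo Simulation of Hard Rods

Claude

*Autonomous unpublished manuscript*

A rule is given for selecting the particle to be perturbed in a fluid of $N$ hard rods with fixed ends and an arbitrary bounded nearest-neighbour interaction. The perturbations may be heat-bath steps, or Metropolis steps of size proportional to the free interval. Although the rule looks at the configuration, it preserves the Boltzmann distribution at every step, without weights and without any change in the acceptance test. All correlations are proved to decay within $O(N^{3/2})$ perturbations, uniformly in the density. The random, cyclic and shuffled cyclic methods need at least order $N^3$, and every rule that preserves the distribution at each step needs at least order $N^{3/2}/\log N$. A lattice analogue in higher dimensions is also treated.

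## 1. INTRODUCTION

The subject of this paper is the largest gain in efficiency that can be had from the choice of the particle to be perturbed, when the perturbations themselves are left alone. Mezei [1] introduced the shuffled cyclic order and compared it with the random and cyclic orders. He found no consistent difference in accuracy. Later theory also suggests that little is to be gained. For heat-bath steps, with cost measured by the $L^2$ spectral gap, a cyclic order is at most twice as efficient as the random one [2], and it can be far less efficient [3].

Selection that depends on the configuration is not subject to this bound, but it generally changes the stationary distribution. The usual remedies are to correct the acceptance probability [4] or to weight the output [5]. We give a rule for one-dimensional fluids, called the tagged cyclic method, that needs neither remedy. For the systems and perturbations specified in Section 2, it lowers the relaxation time from at least order $N^3$ to $O(N^{3/2})$ perturbations. The exponent $3/2$ cannot be improved by any algorithm that stays in equilibrium and moves one rod at a time between its neighbours.

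For hard rods, the heat bath with random selection has a relaxation time of order $N^3$ [6]. Faster algorithms have been obtained by making the moves directed [7]. An event-chain algorithm mixes hard rods in $O(N^2\log N)$ events [8]. Autocorrelation times of order $N^{3/2}$ have been observed for particular quantities in event chains with a tuned factor field [9] and in a related lattice model [10]. The bound proved here holds for every observable and every bounded nearest-neighbour potential, requires no tuning, and uses only the original reversible moves.

Several ingredients are borrowed. The tag is the dual particle of Kipnis, Marchioro and Presutti [11]. Reversal of direction upon rejection, and the square-root limit on its benefit, come from the theory of lifted chains [12, 13]. The division of work among length scales follows multigrid Monte Carlo [14]. Lemma 4 adapts the martingale method of Lu and Yau [15], with linear functions separated from the others as in [16].

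Section 2 describes the system and the rule. Section 3 proves that the rule is exact. Section 4 contains the lower bounds (Theorem 2), the upper bound (Theorem 3) and the lattice analogue (Theorem 4). Section 5 discusses the scope of the results.

As in [1], a perturbation is an attempted move. Time is always counted in perturbations.

## 2. THE DESCRIPTION OF THE SYSTEM AND OF THE METHOD

Let $N$ rods lie on a line between two fixed rods. A configuration is the vector $X=(g_1,\dots,g_M)$ of the $M=N+1$ gaps, whose sum $G>0$ is fixed. Rod $i$ separates gaps $i$ and $i+1$. The Boltzmann distribution is

$$\pi(dX)\ \propto\ \prod_{k=1}^M\rho(g_k)\,dX,\qquad g_k>0,\quad \sum_k g_k=G, \tag{1}$$

where $\rho$ is the Boltzmann factor of the interaction between adjacent rods. The interaction is assumed measurable and bounded, so that after normalization

$$1\le\rho\le B. \tag{2}$$

Pure hard rods have $B=1$. A square well of range at most twice the rod length is another example.

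Norms, inner products and variances of functions refer to $\pi$. For a random variable, $\|\cdot\|$ is the root mean square. For a set $I$ of gaps, let $G_I$ be their total length, let $E_I$ be the conditional expectation given all other gaps, and put

$$V_I(f)=\|f-E_If\|^2 .$$

The conditional law of the gaps in $I$ again has the form (1). In particular it is symmetric under permutations.

The heat-bath step for rod $i$ is $Q_i=E_{\{i,i+1\}}$. We allow any perturbation $P_i$ that changes only $g_i$ and $g_{i+1}$, satisfies detailed balance, and obeys

$$P_i^m(X,\cdot)\ \ge\ \kappa\,Q_i(X,\cdot) \tag{3}$$

for fixed $m\ge1$ and $\kappa>0$. The heat bath has $m=\kappa=1$.

Condition (3) also holds for the Metropolis step with displacement uniform in $[-\theta S,\theta S]$, where $S=g_i+g_{i+1}$ and $0<\theta\le1$. To see this, take $S=1$ and $m=\lceil3/\theta\rceil$. Paths that stay within $\theta/3$ of equally spaced points give an $m$-step density of at least $(2\theta B^2)^{-m}(\theta/3)^{m-1}$, while the heat-bath density is at most $B^2$.

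Positive constants $c,C$ depend only on $B,m,\kappa$ and on any parameters indicated. They never depend on $N$ or $G$.

A *selection rule* chooses the rod to be perturbed at each step, using the past of the run and its own random numbers. It is *exact* if $X_0\sim\pi$ implies $X_t\sim\pi$ for every $t$. It is *preassigned* if the sequence of rods is generated in advance, independently of the configurations. The random, cyclic and shuffled cyclic methods are preassigned. The relaxation time of an exact rule, started from $\pi$, is

$$\tau=\inf\{t:\ |\mathrm{Corr}(f(X_0),f'(X_t))|\le\tfrac12\ \text{ for all nonconstant } f,f'\in L^2(\pi)\}.$$

We now describe the tagged cyclic method.

*Draws.* A rod is perturbed in groups of $m$ consecutive steps. A group leading from $X$ to $X'$ is declared a *draw* with probability

$$\kappa\,\frac{dQ_i(X,\cdot)}{dP_i^m(X,\cdot)}(X').$$

This is Nummelin's splitting [17]. Whatever happened earlier, a group is a draw with probability $\kappa$, and then its kernel is $Q_i$. Otherwise its kernel is $R_i=(P_i^m-\kappa Q_i)/(1-\kappa)$. For the heat bath, every perturbation is a draw.

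*Intervals.* For $n=1,2,4,\dots$, divide the gaps from the left into blocks of $n$, leaving out an incomplete last block. An *interval of level* $n$ is the union of two consecutive blocks, called its halves.

*Stages.* The run is a sequence of stages, each made as follows.

1. Choose an interval $I$ from those of all levels, with probability proportional to $n^{-1/4}$, where $n$ is its level. If $n=1$, perturb the rod inside $I$ until the first draw, and end the stage.
2. If $n\ge2$, choose $r$ uniformly from $1,\dots,\lceil\sqrt n\rceil$. Put a *tag* in gap $k\in I$ with probability $g_k/G_I$, heading left or right with equal probabilities.
3. Make $r$ *rounds* and then discard the tag. A round consists of $2n$ passes followed by one jump.

*Pass.* Suppose the tag is in gap $k$ and heads toward a gap $k'\in I$. Perturb the rod between these gaps repeatedly. After each draw, with probability $g_{k'}/(g_k+g_{k'})$, move the tag to $k'$ and end the pass.

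If the tag heads out of $I$, perturb instead the rod inside $I$ that is farthest from it. After each draw, with probability $1/2$, reverse the heading and end the pass.

*Jump.* Let $G_{\rm own}$ be the length of the half containing the tag, and $G_{\rm other}$ that of the other half. Change halves with probability $\min(1,G_{\rm other}/G_{\rm own})$. In either case, choose a new gap in the resulting half with probability proportional to its length, and a new heading at random. A jump moves no rod.

The $4n$ states of the tag form a single cycle under the passes. Hence $2n$ passes take the tag to the mirror-image gap, and exactly one of them crosses the middle rod of $I$. No other pass perturbs that rod.

With heat-bath steps the rule makes no use of $\rho$. It stores a fixed number of integers, and its bookkeeping takes a bounded number of operations per perturbation on average.

The idea behind the rule is that the tagged gap is longer than average, so that a round carries length from one half to the other. The jump usually returns the tag, and the transport keeps its direction for about $\sqrt n$ rounds. The length of a half therefore changes by one standard deviation in about $n^{3/2}$ perturbations.

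## 3. THE EXACTNESS OF THE TAGGED CYCLIC METHOD

Let the *record* $\mathcal R_t$ consist of the choices of $I$ and $r$ made up to time $t$, together with the outcomes of the groups completed by then. The outcome of a group states whether it was a draw and whether it ended a pass. The state of the tag is not recorded.

**THEOREM 1.** *The tagged cyclic method is exact. More precisely:*

*(a) If $X_0\sim\pi$, then $X_t$ has law $\pi$ conditionally on $\mathcal R_t$.*

*(b) The records of successive stages are independent and identically distributed, and each is independent of all that precedes it. Given its record, a stage transforms the configuration by a $\pi$-preserving kernel $K_{I,r}$ that depends only on $I$ and $r$.*

*(c) If $X_0\sim\pi$, then before and after each pass and each jump the configuration and the tag have joint law*

$$\pi(dX)\,\frac{g_k}{2G_I}\qquad\text{for each gap } k\in I\text{ and each heading.} \tag{4}$$

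*Proof.* A stage of level 1 has kernel $Q_i$, and it preserves $\pi$ throughout because $P_i$, $R_i$ and $Q_i$ do. Consider a stage of higher level.

In a pass from $k$ to $k'$ across rod $i$, put $S=g_k+g_{k'}$. By symmetry,

$$Q_ig_k=Q_ig_{k'}=S/2 .$$

Thus a group fails to be a draw, is a draw that continues the pass, or is a draw that ends it, with probabilities $1-\kappa$, $\kappa/2$, $\kappa/2$. These do not depend on anything that precedes the group. The same probabilities apply to a reversing pass.

Given the outcomes, a crossing pass has the kernel $Q_i$ weighted by $2g_{k'}/S$, and a reversing pass has a heat-bath kernel. Neither kernel depends on the number of groups used. This proves (b), apart from the preservation of $\pi$, which follows from (c).

Suppose that (4) holds at the start of a pass, and condition on the record. Write $\phi_p/(2G_I)$ for the joint density, relative to $\pi$, of the current configuration and the tag state $p$ in which the pass began. Initially $\phi_p=g_k$.

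For a crossing pass, a draw first turns $\phi_p$ into $S/2$. Conditioning on its outcome then multiplies this by $2g_k/S$ or $2g_{k'}/S$. The density therefore returns to $g_k$ if the pass continues, and becomes $g_{k'}$ if it ends. For a reversing pass, $\phi_p=g_k$ throughout, since the perturbed rod does not touch gap $k$. Passes permute the tag states, so (4) holds again when the pass ends.

A jump is a Metropolis step for the choice of a half, followed by resampling within that half. It also preserves (4). This proves (c).

Between draws, $\phi_p=P_i^aR_i^jg_k$, where $a$ and $j$ are determined by the time and the record. The two tag states that face rod $i$ together contribute

$$P_i^aR_i^j(g_i+g_{i+1})=g_i+g_{i+1}.$$

The two reversing states contribute the two end gaps of $I$. Hence $\sum_p\phi_p=2G_I$ at every step, which proves (a). ∎

## 4. COMPARISON OF THE PROCEDURES

We first collect some properties of $\pi$ and derive the lower bounds. We then estimate the effect of one stage and combine the estimates over all length scales.

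### 4.1. Equilibrium Estimates

**LEMMA 1.** *Put $y=G/M$.*

*(a) The density of $g_1/y$ at $\xi$ is at most $Ce^{-\xi/B}$.*

*(b) Let $M=a+a'$ with $2\le n\le a,a'\le Kn$, and let $\alpha=(g_1+\dots+g_a)/G$. The density of $w=\sqrt M(\alpha-a/M)$ is at most $C_Ke^{-c|w|}$. It differs by at most $C_Kn^{-1/2}$ from the centred normal density of variance $v(y)aa'/M^2$. The function $v$ depends only on $\rho$ and satisfies $c\le v\le C$ and $|yv'(y)|\le C$.*

*Proof.* Choose $\zeta>0$ so that the probability density proportional to $\rho(g)e^{-\zeta g}$ has mean $y$. By (2), $1/B\le\zeta y\le B$. The corresponding density $p$ of $g/y$ has mean 1 and satisfies

$$B^{-2}e^{-B\xi}\le p(\xi)\le B^2e^{-\xi/B}.$$

Let $v(y)$ be its variance and $\mu_3$ its third central moment. Then $c\le v\le C$. Differentiation in $\zeta$ gives $yv'=\mu_3/v-2v$, which is bounded.

We use the local central limit theorem for densities with a given uniform bound and a given bound on the third absolute moment [18, Chap. VII]. It states that

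$$\sup_w\big|\sqrt k\,p^{*k}(k+w\sqrt k)-\varphi_v(w)\big|\le Ck^{-1/2}, \tag{5}$$

where $\varphi_v$ is the centred normal density of variance $v$. Consequently $p^{*k}\le C/\sqrt k$ and $p^{*k}(k)\ge c/\sqrt k$. For small $k$, the latter follows from the lower bound on $p$. Moreover,

$$\sqrt k\,p^{*k}(k+w\sqrt k)\le Ce^{-c|w|}\qquad(k\ge2).$$

Indeed, split the sum into two nearly equal parts. One part must deviate from its mean by at least $|w|\sqrt k/2$, which has probability at most $Ce^{-c|w|}$. The other part has density at most $C/\sqrt k$.

Under $\pi$, the variables $g_k/y$ are independent with density $p$, conditioned to have sum $M$. The densities in (a) and (b) are therefore

$$\frac{p(\xi)\,p^{*(M-1)}(M-\xi)}{p^{*M}(M)}\qquad\text{and}\qquad\frac{\sqrt M\,p^{*a}(a+w\sqrt M)\,p^{*a'}(a'-w\sqrt M)}{p^{*M}(M)} .$$

The assertions follow by substitution. ∎

Part (a) gives $cy^2\le\mathrm{Var}\,g_1\le Cy^2$. Since the gaps are exchangeable and their sum is fixed,

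$$\mathrm{Var}\Big(\sum_ka_kg_k\Big)=\frac M{M-1}\,\mathrm{Var}(g_1)\sum_k(a_k-\bar a)^2, \tag{6}$$

where $\bar a$ is the mean of the $a_k$.

**LEMMA 2.** *Divide the gaps into three groups of sizes $n$, $15n$ and $n'$, where $n\le n'\le Kn$. Let $s_1,s_2,s_3$ be their lengths. If $n$ exceeds a bound depending only on $B$ and $K$, then every function $\psi$ of the first group that is orthogonal to $1$ and $s_1$ satisfies*

$$\|E[\psi\mid s_3]\|^2\le\tfrac1{128}\|\psi\|^2 .$$

*Proof.* Given $s_1$, the first group is independent of the others. We may therefore replace $\psi$ by $E[\psi\mid s_1]$. Let $A$ be the operator $\psi(s_1)\mapsto E[\psi\mid s_3]$. Put

$$\alpha=\frac{s_1}{G-s_3},\qquad\gamma=\frac{s_3}{G-s_1},\qquad\bar\alpha=\frac1{16},\qquad\bar\gamma=\frac{n'}{15n+n'} .$$

By symmetry, $E[s_1\mid s_3]=\bar\alpha(G-s_3)$ and $E[s_3\mid s_1]=\bar\gamma(G-s_1)$. Hence $1$ and $s_1-Es_1$ are eigenfunctions of $A^*A$, with eigenvalues $1$ and $z=\bar\alpha\bar\gamma\le1/16$.

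The trace of $A^*A$ is the integral of the product of the conditional densities of $s_1$ given $s_3$ and of $s_3$ given $s_1$. The map $(s_1,s_3)\mapsto(\alpha,\gamma)$ is a bijection onto the unit square, with Jacobian $(1-\alpha\gamma)/[(G-s_1)(G-s_3)]$. Thus

$$\mathrm{tr}\,A^*A=\int_0^1\!\!\int_0^1\frac{q(\alpha\mid s_3)\,q'(\gamma\mid s_1)}{1-\alpha\gamma}\,d\alpha\,d\gamma, \tag{7}$$

where $q,q'$ are the conditional densities of the two fractions. Lemma 1(b) applies to both, whatever the values of $s_1$ and $s_3$. We divide the square into three regions.

On $\alpha>1/2$ the numerator is at most $C_Kne^{-c\sqrt n}$. Since $1/(1-\alpha\gamma)$ is integrable, this region contributes $o(1)$.

The part of $\alpha\le1/2$ on which $|\alpha-\bar\alpha|$ or $|\gamma-\bar\gamma|$ exceeds $R/\sqrt n$ contributes at most $C_Ke^{-cR}$.

On the remaining region, for fixed $R$, the mean gap in groups 1 and 2 is $(1+o(1))G/M$. So is the mean gap in groups 2 and 3. By Lemma 1(b) and the bound on $yv'$, the factors $q,q'$ may there be replaced by normal densities that do not depend on $s_1,s_3$, at a cost $o(1)$.

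Letting $n$ and then $R$ tend to infinity gives $\mathrm{tr}\,A^*A=1/(1-z)+o(1)$, uniformly in $\rho$, $G$ and $n'$. The eigenvalues other than $1$ and $z$ are nonnegative, and their sum is

$$\frac{z^2}{1-z}+o(1)\le\frac1{240}+o(1).$$

This proves the lemma. ∎

### 4.2. Limits Set by the Displacement

**THEOREM 2.** *Assume (2) and (3).*

*(a) Every preassigned rule has $\tau\ge cM^3$.*

*(b) Every exact rule has $\tau\ge cM^{3/2}/\log M$. The same holds for any process that has law $\pi$ at all times and, at each step, moves at most one rod within its free interval.*

*Proof.* Let $\phi$ be the centred sum of the rod positions. Up to a constant it equals $\sum_k(M-k)g_k$, so (6) gives $\|\phi\|^2\ge cM^3y^2$.

(a) The argument is of the type used for products of projections in [19]; compare also [2]. On the range of $Q_i$, the operator $P_i$ is the identity. On the orthogonal complement it has norm at most $\lambda=(1-\kappa)^{1/m}<1$, by (3) and self-adjointness. Treat the two subspaces separately, and use $(\lambda a+2b)^2\le a^2+4b^2/(1-\lambda)$. For any function $e$ this gives

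$$\|P_ie+(1-P_i)\phi\|^2\le\|e\|^2+\frac4{1-\lambda}\|\phi-Q_i\phi\|^2\le\|e\|^2+Cy^2 .$$

For a given sequence of rods put $e_t=\phi-P_{i_t}\cdots P_{i_1}\phi$. Then $e_t=P_{i_t}e_{t-1}+(1-P_{i_t})\phi$, so $\|e_t\|^2\le Cty^2$. It follows that

$$\mathrm{Corr}(\phi(X_0),\phi(X_t))\ge1-C\sqrt{t/M^3}.$$

This inequality survives averaging over the sequence.

(b) One step changes $\phi$ by at most $2\max_kg_k$. By Lemma 1(a), $\|\max_kg_k\|\le Cy\log M$. Hence $\|\phi(X_t)-\phi(X_0)\|\le Cty\log M$. The correlation can fall to $1/2$ only if the left side reaches $\|\phi\|$. ∎

### 4.3. The Effect of One Stage

The adjoint $K_{I,r}^*$ acts on densities. Define

$$\mathcal D_{I,r}(f)=\|f\|^2-\|K_{I,r}^*f\|^2,$$

and let $\mathcal D_I(f)$ be its average over $r$. At level 1, $\mathcal D_I(f)=V_I(f)$. Let $\eta_I$ be the length of the left half of $I$ minus that of the right half, divided by $G_I$.

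The next lemma shows that a stage reduces the norm of any function correlated with $\eta_I$.

**LEMMA 3.** *For every $\varepsilon>0$ there are $n_\varepsilon$ and $C_\varepsilon$ such that, for every interval of level $n\ge n_\varepsilon$ and every $f\in L^2(\pi)$,*

$$n\,\|E_I(f\eta_I)\|^2\le\varepsilon V_I(f)+C_\varepsilon\mathcal D_I(f). \tag{8}$$

*Proof.* It suffices to prove (8) conditionally on the gaps outside $I$. We therefore take $I$ to be the whole system and $f$ to have mean zero. By Lemma 1(b), $\|\eta_I\|\le Cn^{-1/2}$ and $\|\eta_I^2\|\le C/n$.

Start the stage in equilibrium. Let $Y_j$ be the configuration after $j$ rounds, and put $\eta_j=\eta_I(Y_j)$. Let $\sigma_j=1$ if the tag is then in the left half, and $\sigma_j=-1$ otherwise. By (4), $E[\sigma_j\mid Y_j]=\eta_j$.

In one round, $\eta_I$ changes by at most $2S/G_I$, where $S$ is the sum of the two middle gaps when the tag crosses between them. The law (4) holds at the start of each of the $2n$ passes, and exactly one pass makes this crossing. Hence, by Lemma 1(a),

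$$E\,S^2=2n\,E_\pi\frac{(g_n+g_{n+1})^3}{2G_I}\le C\,(G_I/n)^2 . \tag{9}$$

Consequently $\|\eta_j-\eta_0\|\le Cj/n$.

The passes of round $j+1$ change the sign of the tag to $-\sigma_j$. The jump fails to restore it with probability $2\max(0,-\sigma_j\eta_{j+1})/(1+|\eta_{j+1}|)$. Given the past up to the jump, the mean of $\sigma_{j+1}$ is therefore

$$\sigma_j+\frac{2(\eta_{j+1}-\sigma_j|\eta_{j+1}|)}{1+|\eta_{j+1}|}.$$

This expression is 4-Lipschitz in $\eta_{j+1}$. Put $\mu_j=E[\sigma_j\mid Y_0]$ and $a=2|\eta_0|/(1+|\eta_0|)\in[0,1]$. Replacing $\eta_{j+1}$ by $\eta_0$ gives

$$\mu_{j+1}=(1-a)\mu_j+a\,\mathrm{sgn}\,\eta_0+e_j,\qquad\|e_j\|\le C(j+1)/n,\qquad\mu_0=\eta_0 .$$

Solve this recursion and use $\big|1-(1-a)^r-2r|\eta_0|\big|\le4r^2\eta_0^2$. The result is

$$\|\mu_r-2r\eta_0\|\le C(r^2/n+n^{-1/2}). \tag{10}$$

The variable $\sigma_r-\eta_r$ has norm at most 1 and is orthogonal to all functions of $Y_r$. Also $E[f(Y_0)\mid Y_r]=K_{I,r}^*f(Y_r)$. Therefore

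$$\big|E[f(Y_0)(\sigma_r-\eta_r)]\big|\le\big\|f(Y_0)-E[f(Y_0)\mid Y_r]\big\|=\mathcal D_{I,r}(f)^{1/2}.$$

Together with (10) and $\|\eta_r\|\le Cn^{-1/2}$, this yields

$$2r\,|\langle f,\eta_I\rangle|\le\mathcal D_{I,r}(f)^{1/2}+C(r^2/n+n^{-1/2})\|f\| .$$

Let $0<\delta\le1/2$ and $n\ge\delta^{-4}$. For $\delta\sqrt n\le r\le2\delta\sqrt n$ we obtain

$$n\langle f,\eta_I\rangle^2\le\delta^{-2}\mathcal D_{I,r}(f)+C\delta^2\|f\|^2 .$$

These values of $r$ have total probability at least $\delta/4$. Averaging over them, with $\delta$ small enough, gives (8). ∎

### 4.4. The Relaxation Time of the Tagged Cyclic Method

Lemma 3 concerns only linear functions of the block lengths. We now show that everything else is controlled on a smaller scale.

An *$n$-window* is a set of fewer than $17n$ consecutive gaps whose first index is 1 modulo $n$.

**LEMMA 4.** *Let $b$ be a power of two. There are $n_0$ and $C_b$ such that the following holds for every level $n\ge n_0$. Each $bn$-window $W$ contains a family of $n$-windows $W'$, covering no gap more than 16 times, such that for all $f\in L^2(\pi)$*

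$$V_W(f)\le4\sum_{W'}V_{W'}(f)+C_b\sum_{I\subset W,\ I\text{ of level }n}\mathcal D_I(f). \tag{11}$$

*Proof.* Condition on the gaps outside $W$, so that $W$ is the whole system. It consists of $k<17b$ blocks of $n$ gaps, with lengths $u_1,\dots,u_k$, and a remainder of fewer than $n$ gaps, with length $u_*$. If $k\le16$, then $W$ is itself an $n$-window and there is nothing to prove.

Otherwise, for $l\le k-16$ let $W_l$ consist of blocks $l,\dots,l+15$. Let $W_*$ consist of the last 16 blocks and the remainder. These sets form the family.

Let $\mathcal F_l$ be generated by the gaps in the first $l$ blocks, and put $\Delta_l=E[f\mid\mathcal F_l]-E[f\mid\mathcal F_{l-1}]$. Then

$$\mathrm{Var}f=\sum_{l\le k-16}\|\Delta_l\|^2+V_{W_*}(f). \tag{12}$$

Given $\mathcal F_{l-1}$, write $\Delta_l=\chi_l+\psi_l$, where $\chi_l$ is a multiple of $u_l-E[u_l\mid\mathcal F_{l-1}]$ and $\psi_l$ is orthogonal to $1$ and $u_l$. Both parts are orthogonal projections of $f$.

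*The nonlinear parts.* The function $E_{W_l}\psi_l$ depends only on $\mathcal F_{l-1}$ and the length of $W_l$, and has mean zero given $\mathcal F_{l-1}$. Hence

$$\|\psi_l\|^2=\langle f,\psi_l\rangle=\langle f-E_{W_l}f,\psi_l\rangle+\Big\langle\sum_{j=l}^{l+15}\Delta_j,\ E_{W_l}\psi_l\Big\rangle .$$

At least one full block lies to the right of $W_l$. Lemma 2, applied given $\mathcal F_{l-1}$, shows that $\|E_{W_l}\psi_l\|^2\le\|\psi_l\|^2/128$. By the Cauchy–Schwarz inequality,

$$\|\psi_l\|^2\le2V_{W_l}(f)+\frac1{64}\sum_{j=l}^{l+15}\|\Delta_j\|^2 .$$

Summation over $l$ gives

$$\sum_l\|\psi_l\|^2\le2\sum_lV_{W_l}(f)+\tfrac14\mathrm{Var}f. \tag{13}$$

*The linear parts.* We have

$$\|\chi_l\|^2=E\,\frac{\mathrm{Cov}(f,u_l\mid\mathcal F_{l-1})^2}{\mathrm{Var}(u_l\mid\mathcal F_{l-1})}.$$

Put $k'=k-l+1\ge17$, and let $I_j$ be the union of blocks $j$ and $j+1$. The length $G'=u_l+\dots+u_k+u_*$ is determined by $\mathcal F_{l-1}$, and

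$$u_l=\frac{G'-u_*}{k'}+\sum_{j=l}^{k-1}\frac{k-j}{k'}\,G_{I_j}\eta_{I_j}.$$

By (6),

$$\mathrm{Var}(u_*\mid\mathcal F_{l-1})\le\mathrm{Var}(u_l\mid\mathcal F_{l-1}),\qquad G_{I_j}^2\le G'^2\le C_b\,n\,\mathrm{Var}(u_l\mid\mathcal F_{l-1}).$$

Since $E_{I_j}\eta_{I_j}=0$, we also have

$$\mathrm{Cov}(f,G_{I_j}\eta_{I_j}\mid\mathcal F_{l-1})=E\big[G_{I_j}E_{I_j}(f\eta_{I_j})\mid\mathcal F_{l-1}\big].$$

Combining these facts gives

$$\|\chi_l\|^2\le\frac2{k'^2}\mathrm{Var}f+C_b\sum_jn\|E_{I_j}(f\eta_{I_j})\|^2 .$$

Now $\sum_{k'\ge17}2/k'^2\le1/8$. There are fewer than $17b$ values of $l$ and of $j$, and $V_{I_j}(f)\le\mathrm{Var}f$. Lemma 3, with $\varepsilon$ small in terms of $b$, therefore yields

$$\sum_l\|\chi_l\|^2\le\tfrac14\mathrm{Var}f+C_b\sum_j\mathcal D_{I_j}(f). \tag{14}$$

Inserting (13) and (14) into (12) proves (11). ∎

The constants 4 and 16 in Lemma 4 do not depend on $b$. This is what allows the scales to be combined.

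**THEOREM 3.** *Assume (2) and (3), and start the tagged cyclic method from $\pi$. For all $s,t\ge0$ and all nonconstant $f,f'\in L^2(\pi)$,*

$$|\mathrm{Corr}(f(X_s),f'(X_{s+t}))|\le C\exp(-ct/M^{3/2}). \tag{15}$$

*In particular $\tau\le CM^{3/2}$, and*

$$\mathrm{Var}\Big(\frac1t\sum_{s=1}^tf(X_s)\Big)\le\frac{CM^{3/2}}t\,\mathrm{Var}f .$$

*Proof.* Take $b=64^4$. Let $m_0$ be the largest power of two not exceeding $M$, and put $m_j=m_0b^{-j}$. The whole system is an $m_0$-window. Apply Lemma 4 to it with $n=m_1$, then to each resulting window with $n=m_2$, and so on while $m_j\ge n_0$.

After $j$ applications, every window has coefficient $4^j$, and each gap lies in at most $16^j$ windows, counted with multiplicity. Since $64^j\le(M/m_j)^{1/4}$, the term $\mathcal D_I(f)$ of an interval of level $n$ receives a total coefficient of at most $C(M/n)^{1/4}$.

The final windows have a bounded number of gaps. For such a window,

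$$V_W(f)\le C\sum_{I\subset W,\ I\text{ of level }1}\mathcal D_I(f).$$

When $\rho=1$, this holds with constant $1/(1-\cos(\pi/|W|))$, the inverse spectral gap found in [6]. For general $\rho$ the constant grows by at most a factor $B^{|W|}$. Indeed, each term is a least-squares distance to a fixed subspace, and the weight $\prod\rho(g_k)$ lies between $1$ and $B^{|W|}$.

Altogether, writing $n_I$ for the level of $I$,

$$\mathrm{Var}f\le CM^{1/4}\sum_In_I^{-1/4}\,\mathcal D_I(f). \tag{16}$$

The total weight $\sum_In_I^{-1/4}$ lies between $M-1$ and $CM$. Hence, for a randomly chosen stage,

$$E\,\mathrm{Var}(K_{I,r}^*f)\le(1-cM^{-5/4})\,\mathrm{Var}f. \tag{17}$$

It remains to convert stages into perturbations. Let $f,f'$ have mean zero and norm one. Let $T_0\le T_1\le\cdots$ be the successive stage boundaries from time $s$ on. Define functions $h_j$, which depend on the record, by

$$h_j(X_{T_j})=E[f(X_s)\mid X_{T_j},\mathcal R_{T_j}].$$

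By Theorem 1, $h_j=K_{I,r}^*h_{j-1}$, where $(I,r)$ is independent of $h_{j-1}$. Thus (17) gives $E\,\mathrm{Var}\,h_j\le\exp(-cjM^{-5/4})$.

On the event $T_j\le s+t$, the Markov property at $T_j$ lets us replace $f(X_s)$ by $h_j(X_{T_j})$ in the covariance. The mean of $h_j$ contributes nothing, because $X_{s+t}$ has law $\pi$ given $\mathcal R_{s+t}$. For the same reason, $X_{s+t}$ is independent of the event $T_j>s+t$. The Cauchy–Schwarz inequality, applied on each of the two events, gives

$$|E\,f(X_s)f'(X_{s+t})|\le(E\,\mathrm{Var}\,h_j)^{1/2}+\Pr(T_j>s+t)^{1/2}. \tag{18}$$

Count a stage of level 1 as one pass. A stage then has at most $CM^{3/2}$ passes, and its mean number of passes is at most

$$\frac CM\sum_{n=1,2,4,\dots\le M}\frac Mn\,n^{-1/4}\,n^{3/2}\le CM^{1/4}.$$

The numbers of groups in the passes are independent geometric variables with success probability at least $\kappa/2$. Let $\vartheta=c_0M^{-3/2}$ with $c_0$ small. The duration $\ell$ of a stage then satisfies $Ee^{\vartheta\ell}\le1+CM^{-5/4}$. Likewise $Ee^{\vartheta(T_0-s)}\le C$. Hence

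$$\Pr(T_j>s+t)\le C\exp(CjM^{-5/4}-\vartheta t).$$

Taking $j=\lfloor c_1tM^{-1/4}\rfloor$ in (18), with $c_1$ small, proves (15). The variance bound follows by summing the covariances. ∎

Theorem 3 also gives convergence from other initial distributions. If $X_0$ has a density $f\in L^2(\pi)$, then (15) with $s=0$ shows that the density of $X_t$ lies within $Ce^{-ct/M^{3/2}}\|f-1\|$ of 1.

### 4.5. An Example in Higher Dimensions

Attach the variables $g_k$ of (1) to the $M$ sites of a cube in $\mathbb Z^d$ whose side is a power of two. Let a perturbation be a heat-bath step on two neighbouring sites, and let the rule select the pair. For $\rho=1$ and random selection, this is the energy-exchange model of [11].

**THEOREM 4.** *Let $d\ge2$ and $\varepsilon>0$, and assume (2). There is an exact rule, not depending on $\rho$, with $\tau\le C_{d,\varepsilon}M^{1+\varepsilon}$. Every preassigned rule has $\tau\ge c_dM^{1+2/d}$, and every exact rule has $\tau\ge M/8$.*

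*Proof.* Number the sites along a Hilbert curve [20]. For $n=2^{jd}$, the blocks of $n$ sites are then cubes, and consecutive blocks share a face. Use only these levels, and choose intervals with weights $n^{-\varepsilon}$.

The tag heads along the axis that joins the two cubes. Its passes are made within its own row of $2n^{1/d}$ sites, and a round has $2n^{1/d}$ passes. The initial placement, the jump and the number of rounds are unchanged.

The proof of Theorem 1 applies row by row. Equation (9) is unchanged, since a round has $2n^{1/d}$ passes and there are $n^{1-1/d}$ rows. Lemmas 3 and 4 therefore hold as before.

Take for $b$ a power of $2^d$ with $b^\varepsilon\ge64$. Then (16) holds with $\varepsilon$ in place of $1/4$, and the factor in (17) becomes $1-cM^{-1-\varepsilon}$. The mean duration of a stage is at most

$$C\sum_nn^{-1-\varepsilon}\,n^{1/2+1/d}\le C_{d,\varepsilon}.$$

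The upper bound follows from (18) with $s=0$ and Markov's inequality.

For preassigned rules, repeat the proof of Theorem 2(a) with $\phi$ the centred sum $\sum_ka_kg_k$, where $a_k$ is the first coordinate of site $k$. By (6), its variance is at least $c_dM^{1+2/d}y^2$.

Finally, under any exact rule, some site is touched during the first $t$ steps with probability at most $2t/M$. The sign of $g_k$ minus its median at that site has correlation at least $1-4t/M$. ∎

## 5. DISCUSSION

For hard rods with a bounded nearest-neighbour interaction, the three orders compared in [1] share a diffusive limit with every other preassigned order. That limit is not imposed by the perturbations. When the selection may look at the configuration, the same perturbations relax the system in $O(N^{1/2})$ sweeps instead of at least order $N^2$. Every configuration of an equilibrium run remains Boltzmann distributed. Up to one logarithm, nothing further can be gained by changing the single-rod moves as well. In the lattice example with $d\ge2$, selection alone brings the number of sweeps below any fixed power of the size.

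The hypotheses have distinct roles. Exactness rests on the symmetry between adjacent gaps. For the heat bath it does not require (2), but it is not claimed in an external field or for interactions of longer range. The speed estimate uses (2) and (3), so it does not cover Metropolis steps of a fixed absolute size. No claim is made for continuum fluids in two or three dimensions, or for the mixing time from the worst initial configuration.

The constants supplied by the proof are very large, and the method has not been tested numerically. It also remains open whether the logarithm between Theorems 2(b) and 3 can be removed.
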